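# RANDOMIZATION REDUCES THE NUMBER OF OPERATOR COMPONENTS NEEDED TO SOLVE LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES ON HIGH-DIMENSIONAL SIMPLEXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider variational inequalities on the simplex in $\mathbb R^m$ with a monotone operator that is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$. The restriction of the operator to any face may be evaluated at a cost equal to the number of vertices of the face. Let $\varepsilon$ be the required dual gap, $\kappa=L/\varepsilon\ge1$, and $m\ge\kappa$. The entropic Popov and mirror-prox methods have cost $O(m\kappa\ln m)$. We construct a randomized method whose expected cost is $m\kappa^{2/3}+m^{1/2}\kappa^{3/2}$, up to logarithmic factors. We prove that for large $\kappa$ every deterministic method needs cost of order $m\kappa/\ln^2\kappa$. If also $m\ge\kappa^2$, every randomized method needs cost of order $m\kappa^{1/2}$.*

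**Keywords:** *variational inequality, monotone operator, Kullback–Leibler distance, mirror descent method, randomization, oracle complexity.*

## INTRODUCTION

Equilibrium problems of game theory and transport modeling lead to variational inequalities on simplexes of very large dimension $m$. Mirror descent [1] suits such problems because its number of iterations depends on $m$ only logarithmically. For a monotone $L$-Lipschitz operator, the mirror-prox method [2] reaches accuracy $\varepsilon$ in $O(\kappa\ln m)$ iterations, where $\kappa=L/\varepsilon$. The Bregman form of Popov's method [3] has the same estimate for its averaged iterates [4]. Semenov [5] studied the iterates themselves; for the entropic case see the correction and the convergence theorem in [6]. Every iteration of these methods computes all $m$ components of the operator, so about $m\kappa$ components are computed in total.

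The paper [5] ends by proposing to randomize the method for problems of huge dimension. This raises the question of whether randomization can improve on $m\kappa$ for a general monotone operator. Replacing operator values by noisy estimates adds a term of order $\varepsilon^{-2}$ to the number of iterations [7]. Randomized coordinate versions of Popov-type methods are studied in [8]. On the simplex, the improvements known to us use linearity in the simplex variable:

- Matrix games can be solved by sampling rows and columns [9].
- The maximum of $m$ Lipschitz convex functions on a Euclidean ball can be minimized with $m\varepsilon^{-2/3}+\mathrm{poly}(1/\varepsilon)$ individual evaluations, up to logarithms [10].
- Karmarkar, O'Carroll, and Sidford [11, 12] solve matrix games with $\varepsilon^{-2/3}$ matrix–vector products, up to logarithms, by learning a model of the matrix. This matches the deterministic lower bound of [13].

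The present paper obtains the exponent $2/3$ without linearity, when cost is measured in computed components. Theorem 1 gives expected cost $m\kappa^{2/3}+m^{1/2}\kappa^{3/2}$, up to logarithms, for every monotone Lipschitz operator and $m\ge\kappa$. It also covers products of a fixed number of simplexes, and hence smooth convex–concave games. Theorem 2 shows that deterministic methods with the same oracle cannot improve on $m\kappa$ by more than a factor of order $\ln^2\kappa$. Thus, if $m\ge\kappa^{5/3}$ and $m$ is polynomial in $\kappa$, randomization gains a factor $\kappa^{1/3}$, up to logarithms, over every deterministic method. Theorem 3 limits the possible gain to order $\kappa^{1/2}\ln m$ when $m\ge\kappa^2$.

Several ideas are borrowed. Proximal steps with an acceptance test and a large-step condition come from [14]. The fact that about $\kappa^{2/3}$ multiplicatively stable entropic steps suffice was used for matrix games in [11]. Solving a sampled problem and then reweighting all variables goes back to [15], and the exchange argument in Lemma 5 is the stability technique of [16]. The new ingredient is that monotonicity alone makes the sampled problem an accurate substitute for the original one (Lemmas 4 and 5).

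## PROBLEM STATEMENT AND AUXILIARY INFORMATION

Partition $\{1,\dots,m\}$, $m\ge2$, into blocks $I_1,\dots,I_b$, and put
$$C=\Big\{x\in\mathbb R^m_+:\ \sum_{i\in I_k}x_i=r_k,\ k=1,\dots,b\Big\},\qquad r_k>0,\quad \sum_k r_k=1 .$$
For $b=1$ this is the standard simplex $S_m$. Constants in $O(\cdot)$ depend only on $\min_k r_k$. We write $\|\cdot\|$ for the $\ell_1$-norm and apply scalar functions to vectors componentwise.

Let $A:C\to\mathbb R^m$ satisfy
$$(Ax-Ay,x-y)\ge0,\qquad \|Ax-Ay\|_\infty\le L\|x-y\|\qquad\forall\,x,y\in C. \tag{1}$$
The problem is to find $x\in C$ with $(Ax,y-x)\ge0$ for all $y\in C$. Accuracy is measured by the dual gap
$$G(x)=\max_{y\in C}\,(Ay,x-y).$$

In one *call* of the oracle, a method chooses an index set $I$ and a point $x\in C$ that vanishes outside $I$. It receives the components $(Ax)_i$, $i\in I$, and pays $|I|$. A complete evaluation therefore costs $m$. The *cost* of a method is the total paid for all its calls.

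**Remark 1.** In a transport model $Ax=Q^{\top}c(Qx)$, where $Q$ is the link–route incidence matrix and $c$ is the link cost map. A call then requires one evaluation of $c$ and work proportional to the total length of the routes in $I$.

Let $d(x,y)=\sum_i x_i\ln(x_i/y_i)$. Pinsker's inequality states that $d(x,y)\ge\frac12\|x-y\|^2$. For positive $x\in C$ define
$$\pi_x(a)_i=\frac{r_k\,x_ie^{a_i}}{\sum_{j\in I_k}x_je^{a_j}},\qquad i\in I_k .$$
A *block constant* is a vector that is constant on each block. Denote by $[g]$ the $\ell_\infty$-distance from $g$ to the block constants. Then $|(g,x-y)|\le[g]\,\|x-y\|$ for $x,y\in C$.

**LEMMA 1.** Let $x\in C$ be positive and $\lambda>0$. The equation $z=\pi_x(-\lambda Az)$ has a unique solution. If $z=\pi_x(-\lambda(Az+e))$ and $z'=\pi_x(-\lambda(Az'+e'))$, then
$$\|z-z'\|^2\le d(z,z')+d(z',z)\le\lambda^2[e-e']^2 .$$

**Proof.** Existence follows from Brouwer's theorem. By Pinsker's inequality and monotonicity,
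$$\|z-z'\|^2\le d(z,z')+d(z',z)=(\ln z-\ln z',z-z')\le\lambda[e-e']\,\|z-z'\|.$$
This gives the estimate and uniqueness. ■

For positive $x\in C$ and for $y\in C$ put
$$F(x,y,\lambda)=\lambda(Ay,y)+\sum_k r_k\ln\Big(\frac1{r_k}\sum_{i\in I_k}x_ie^{-\lambda(Ay)_i}\Big).$$
Adding a block constant to $Ay$ does not change $F$. Direct substitution gives, for every $u\in C$,
$$\lambda(Ay,y-u)=d(u,x)-d\big(u,\pi_x(-\lambda Ay)\big)+F(x,y,\lambda). \tag{2}$$

We will find points $y_n\in C$ and steps $\lambda_n>0$ such that
$$\sum_n\lambda_n(Ay_n,y_n-u)\le\varepsilon\sum_n\lambda_n\qquad\forall\,u\in C. \tag{3}$$
By monotonicity, (3) implies $G(\bar y)\le\varepsilon$ for $\bar y=\sum_n\lambda_ny_n/\sum_n\lambda_n$. If $A$ is the operator of a convex–concave game, (3) also bounds the duality gap of $\bar y$ by $\varepsilon$.

We make two normalizations. First, dividing $A$ and $\varepsilon$ by $L$, assume $L=1$ and $\varepsilon=1/\kappa\le1$.

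Second, compute one complete value $a=Ax$. In each block choose an index $i_*$ minimizing $a_i$, and discard the indices with $a_i>a_{i_*}+4$. Since $\|Ay-a\|_\infty\le2$, a discarded index satisfies $(Ay)_i>(Ay)_{i_*}$ for all $y\in C$. It therefore suffices to obtain (3) for $u$ in the remaining face. Replacing $C$ by this face, and keeping the original $m$ in all parameters, we may assume
$$[Ay]\le4\qquad\forall\,y\in C. \tag{4}$$

## RANDOMIZED VARIANT OF THE MIRROR DESCENT METHOD

Fix a maximal step $\Lambda\in[1,\varepsilon^{-1/3}]$ and put
$$\tau=\frac{\Lambda\varepsilon}{3},\qquad \ell=2+\ln\frac{6m}{\varepsilon},\qquad N=\Big\lceil\frac{c_0\ell\Lambda^2}{\tau}\Big\rceil,\qquad M=\lceil c_0\ell\Lambda\rceil,\qquad s=\frac1{3\Lambda}.$$
Here $c_0$ is a sufficiently large constant depending only on $\min_k r_k$. Constants in $O(\cdot)$ do not depend on $c_0$ until it is fixed in Lemma 5. Note that
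$$\Lambda^2\tau\le\tfrac13,\qquad \ln N=O(\ell+\ln c_0). \tag{5}$$
Let $\mathcal L$ consist of the numbers $\Lambda(1+\frac1{4\ell})^{-j}$, $j=0,1,\dots$, up to and including the first one not exceeding $\sqrt\tau/2$. It has $O(\ell^2)$ elements.

The first algorithm approximates an implicit step of size $\lambda$ by running a regularized Popov scheme on a random face.

**Algorithm 1**

**Step 0.** Take a positive $x\in C$, the vector $Ax$, and $\lambda\in\mathcal L$. Calculate $\mu=\pi_x(-\lambda Ax)$.

**Step 1.** For each block $k$ take a set $\Omega_k$ of $N$ labels. Independently for each $\omega\in\Omega_k$, draw an index $i_\omega\in I_k$ with probabilities $\mu_i/r_k$.

**Step 2.** Let $W=\prod_k r_kS_N$, with coordinates indexed by the labels, and let $w^0$ be its center. Define
$$Pw=\sum_\omega w_\omega e_{i_\omega},\qquad Bw=P^{\top}(APw-Ax),$$
where $e_i$ are the coordinate vectors. Put
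$$R(u,g)=\arg\min_{w\in W}\{s\lambda(g,w)+s\,d(w,w^0)+d(w,u)\}.$$

**Step 3.** Starting from $u_1=v_0=w^0$, calculate
$$v_n=R(u_n,Bv_{n-1}),\qquad u_{n+1}=R(u_n,Bv_n),\qquad n=1,\dots,M.$$
Return $y=Pu_{M+1}$.

In each block, $R(u,g)$ is proportional to $(ue^{-s\lambda g})^{1/(1+s)}$. The map $P$ takes $W$ into $C$ and does not increase the $\ell_1$-norm. Hence $B$ is monotone and $1$-Lipschitz on $W$, and Lemma 1 applies to it. One value of $B$ costs at most $bN$.

**Algorithm 2**

**Step 0.** Let $x_1$ be the center of $C$, $T=\lceil(\ln m)/\tau\rceil$, and $n=1$.

**Step 1.** Calculate $Ax_n$.

**Step 2.** Run cyclically through $\lambda\in\mathcal L$. For each value obtain $y$ from Algorithm 1 with $x=x_n$ and a fresh sample, and calculate $Ay$. Stop at the first pair $(y,\lambda)$ for which
$$F(x_n,y,\lambda)\le\lambda\varepsilon-2\tau. \tag{6}$$

**Step 3.** Put $y_n=y$, $\lambda_n=\lambda$, and
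$$x_{n+1}=\Big(1-\frac\tau2\Big)\pi_{x_n}(-\lambda_nAy_n)+\frac\tau2x_1 .$$

**Step 4.** If $n=T$, return $\bar y$. Otherwise increase $n$ by one and go to Step 1.

**Remark 2.** Mixing with $x_1$ is the fixed-share device of [17]. It ensures $x_n\ge\frac\tau2x_1$ for all $n$.

## PROOF OF THE EFFICIENCY OF THE METHOD

Throughout Lemmas 2–5, fix $x\in C$ with $x\ge\frac\tau2x_1$. For a step $\lambda$ write
$$z=\pi_x(-\lambda Az),\qquad t=\ln(z/x),\qquad D(\lambda)=d(z,x)=(t,z).$$
The vector $t$ differs from $-\lambda Az$ by a block constant, and $t_i\le\ln(2m/\tau)\le\ell-2$.

For every real $a$ we have $a^2\le(2+a_+)(a-1+e^{-a})$. For $a\le0$ this follows from Taylor's formula, and for $a\ge0$ from $(2+a)e^{-a}\ge2-a$. Substituting $a=t_i$, multiplying by $z_i$, and summing gives
$$(t^2,z)\le\ell D(\lambda). \tag{7}$$

We first show that one of the trial steps has a suitable length.

**LEMMA 2.** There is $\lambda\in\mathcal L$ such that $D(\lambda)\le6\tau$, and either $\lambda=\Lambda$ or $D(\lambda)\ge3\tau$.

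**Proof.** Lemma 1 with $z'=x$, $e=0$, $e'=-Ax$, together with (4), gives $D(\lambda)\le16\lambda^2$. Thus $D\le4\tau$ at the smallest element of $\mathcal L$. Take the largest element with $D\le6\tau$. It suffices to prove that $D$ at most doubles between consecutive elements.

Put $\eta=1/(4\ell)$, and mark the quantities for the step $(1+\eta)\lambda$ with a prime. Let
$$\Delta=(t'-t,z'-z)=d(z,z')+d(z',z),\qquad\beta=(t,z'-z).$$
Monotonicity gives $(t'-(1+\eta)t,z'-z)\le0$, that is, $0\le\Delta\le\eta\beta$.

If $t_i(z_i'-z_i)>0$, then either $0<t_i<t_i'$ or $z_i'<z_i$. In both cases $\max(z_i,z_i')\,t_i^2\le z_it_i^2+z_i't_i'^2$. Also
$$\sum_i\frac{(z_i'-z_i)^2}{\max(z_i,z_i')}\le\Delta .$$
Apply the Cauchy–Schwarz inequality to the positive terms of $\beta$ and use (7). This gives $\beta^2\le\ell(D+D')\Delta$, whence $\beta\le(D+D')/4$. Therefore
$$D'-D=d(z',z)+\beta\le(1+\eta)\beta\le\tfrac13(D+D'),$$
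and $D'\le2D$. ■

Let $\hat w=\pi_{w^0}(-\lambda B\hat w)$ be the exact solution of the sampled problem, and put $\hat y=P\hat w$.

**LEMMA 3.** For large $c_0$, the output of Algorithm 1 satisfies $F(x,y,\lambda)\le F(x,\hat y,\lambda)+\tau/2$ for every sample.

**Proof.** For $w^+=R(u,g)$ and any $w\in W$, the optimality condition gives
$$s\big\{\lambda(g,w^+-w)+d(w^+,w^0)-d(w,w^0)\big\}=d(w,u)-d(w^+,u)-(1+s)d(w,w^+).$$
Add these identities for $(w^+,w)=(u_{n+1},\hat w)$ and $(w^+,w)=(v_n,u_{n+1})$. By monotonicity and the definition of $\hat w$,
$$\lambda(Bv_n,v_n-\hat w)+d(v_n,w^0)-d(\hat w,w^0)\ge0 .$$
Consequently,
$$(1+s)\{d(\hat w,u_{n+1})+d(u_{n+1},v_n)\}+d(v_n,u_n)\le d(\hat w,u_n)+s\lambda(Bv_n-Bv_{n-1},v_n-u_{n+1}).$$
Since $s\lambda\le1/3$, the last term is at most
$$\tfrac13\big(\|v_n-u_n\|+\|u_n-v_{n-1}\|\big)\|v_n-u_{n+1}\|\le\tfrac13\{d(v_n,u_n)+d(u_n,v_{n-1})+2d(u_{n+1},v_n)\}.$$
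Thus $E_n=d(\hat w,u_n)+\frac13d(u_n,v_{n-1})$ satisfies $(1+s)E_{n+1}\le E_n$ and $E_1\le\ln N$. By (5), for large $c_0$,
$$\|y-\hat y\|^2\le2e^{-c_0\ell/6}\ln N\le(\varepsilon/36)^2 .$$
By (1) and (4), $F$ is $6\lambda$-Lipschitz in its second argument. It remains to note that $6\Lambda\varepsilon/36=\tau/2$. ■

Now suppose that $D=D(\lambda)\le6\tau$. By Pinsker's inequality and (5),
$$\lambda\|Az-Ax\|_\infty\le\Lambda\sqrt{12\tau}\le2 .$$
Hence all components of $\rho=z/\mu$ lie in $[e^{-4},e^4]$. For the analysis only, define the importance-sampling approximation $Z$ of $z$ by
$$R_k=\sum_{\omega\in\Omega_k}\rho_{i_\omega},\qquad \bar w_\omega=\frac{r_k\rho_{i_\omega}}{R_k}\quad(\omega\in\Omega_k),\qquad Z=P\bar w .$$
Let $z^k$ be $z$ with the components outside $I_k$ set to zero. Then
$$Z-z=\sum_k\frac1{R_k}\sum_{\omega\in\Omega_k}\xi_\omega,\qquad \xi_\omega=\rho_{i_\omega}(r_ke_{i_\omega}-z^k). \tag{8}$$
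The vectors $\xi_\omega$ are independent, have mean zero, and have norm $O(1)$. Changing one sampled index changes $Z$ by $O(1/N)$ and $1/R_k$ by $O(1/N^2)$.

The distance $\|Z-z\|$ may be close to $2$, so the Lipschitz condition alone does not make $AZ-Az$ small. Monotonicity supplies the required estimate.

**LEMMA 4.** For $\theta\ge1$, with probability at least $1-2me^{-\theta}$, we have $[AZ-Az]=O(\sqrt{\theta/N})$.

**Proof.** Let $H:C\to\mathbb R^m$ be $1$-Lipschitz from $\ell_1$ to $\ell_\infty$, with $\|Hy\|_\infty\le2$. Then
$$|\mathbb E(HZ,Z-z)|=O(1/N). \tag{9}$$
Indeed, by (8) the scalar product is a sum of $bN$ terms $(HZ/R_k,\xi_\omega)$. Replace $i_\omega$ by an independent copy in the first factor of such a term. This changes the term by $O(1/N^2)$ and makes its expectation zero.

Put $a=\mathbb E\,AZ-Az$ and $\gamma=N^{-1/2}$. For $v\in C$ let $z_\gamma=z+\gamma(v-z)$ and $Z_\gamma=Z+\gamma(v-Z)$. From (1) and (9),
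$$0\le\mathbb E(AZ-Az_\gamma,Z-z_\gamma)\le O(1/N)-\gamma(a,v-z)+4\gamma^2,$$
$$0\le\mathbb E(AZ_\gamma-Az,Z_\gamma-z)\le O(1/N)+\gamma(a,v-z)+4\gamma^2 .$$
Thus $|(a,v-z)|=O(N^{-1/2})$. The choices $v=z-z^k+r_ke_i$, $i\in I_k$, give $[a]=O(N^{-1/2})$.

Each $(AZ)_i$ is a function of $bN$ independent indices with differences $O(1/N)$. By the bounded differences inequality [18], it lies within $O(\sqrt{\theta/N})$ of its mean with probability at least $1-2e^{-\theta}$. A union bound completes the proof. ■

The next lemma shows that the sampled solution also serves the coordinates that were not sampled.

**LEMMA 5.** If $c_0$ is sufficiently large and $D=D(\lambda)\le6\tau$, then with probability at least $1/2$ Algorithm 1 returns $y$ with $F(x,y,\lambda)\le\tau-D$.

**Proof.** *1. A likely event.* Let $h$ be $\lambda(A\hat y-Az)$ plus the block constant determined by
$$\sum_{i\in I_k}Z_ie^{-h_i}=r_k,\qquad k=1,\dots,b. \tag{10}$$
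The definitions give
$$\hat w_\omega=\bar w_\omega e^{-h_{i_\omega}},\qquad \bar w=\pi_{w^0}\big(-\lambda(B\bar w+P^{\top}(Az-AZ))\big).$$
By Lemma 1, $\|\hat w-\bar w\|\le\Lambda[AZ-Az]$, and so $[h]\le2\Lambda^2[AZ-Az]$.

Let $\mathcal E$ be the event $[h]\le1$. By (5), $N\ge3c_0\ell\Lambda^4$. Lemma 4 with $\theta=\ln(2mN)$ therefore gives $\mathbb P(\mathcal E)\ge1-1/N$ for large $c_0$. On $\mathcal E$, (10) implies $\|h\|_\infty\le2$, and all weights $\hat w_\omega$ are $O(1/N)$.

*2. Reduction to one random variable.* Put $Y=\sum_iz_i(e^{-h_i}-1)$. Monotonicity gives $(h,\hat y-z)\ge0$, whence
$$Y\ge-(h,z)\ge-(h,\hat y)=d(\hat w,\bar w)\ge0. \tag{11}$$
The vector $\lambda A\hat y$ differs from $h-t$ by a block constant. Using (11) and $\ln a\le a-1$, we obtain
$$F(x,\hat y,\lambda)=(h-t,\hat y)+\sum_kr_k\ln\Big(\frac1{r_k}\sum_{i\in I_k}z_ie^{-h_i}\Big)\le Y-(t,\hat y). \tag{12}$$

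*3. Stability.* Let the sample $\mathcal S'$ be obtained from the sample $\mathcal S$ by replacing one index $i_\omega$, $\omega\in\Omega_k$, with an independent copy $i'$. Primes now refer to $\mathcal S'$. We claim that if both samples belong to $\mathcal E$, then
$$\|h-h'\|_\infty=O(\Lambda^2/N). \tag{13}$$

Delete the coordinate $\omega$ from $\hat w$ and $\hat w'$, and rescale the rest of block $k$ to mass $r_k$. This moves each of $\hat y$ and $\hat y'$ by $O(1/N)$. Hence both resulting weight vectors solve the sampled equation built from the common $bN-1$ indices, with perturbations $e$ of $\ell_\infty$-norm $O(1/N)$. By Lemma 1 they are within $O(\Lambda/N)$ of each other. It follows that $\|\hat y-\hat y'\|=O(\Lambda/N)$ and $[h-h']=O(\Lambda^2/N)$.

Since $\|Z-Z'\|=O(1/N)$, we also have $\sum_{i\in I_j}Z_ie^{-h_i'}=r_j+O(1/N)$ in every block. Comparison with (10) bounds the block-constant part of $h-h'$ and proves (13).

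*4. Exchange of one index.* Put $\chi(\mathcal S,i)=\rho_i(e^{-h_i}-1)\mathbf 1_{\mathcal E}$, so that $|\chi|=O(1)$. By (10), $\sum_{\omega\in\Omega_k}\chi(\mathcal S,i_\omega)=0$. Since $\hat w$ is unique, $h$ is invariant under permutations of the sample within a block. Thus every term of this sum has mean zero, and in particular $\mathbb E\chi(\mathcal S',i')=0$. By (13) and Part 1,
$$\mathbb E\chi(\mathcal S,i')=\mathbb E\{\chi(\mathcal S,i')-\chi(\mathcal S',i')\}=O(\Lambda^2/N).$$
The index $i'$ is independent of $\mathcal S$, so
$$r_k\,\mathbb E\chi(\mathcal S,i')=\mathbb E\,\mathbf 1_{\mathcal E}\sum_{i\in I_k}z_i(e^{-h_i}-1).$$
Summing over the blocks yields
$$\mathbb E\,Y\mathbf 1_{\mathcal E}=O(\Lambda^2/N). \tag{14}$$

*5. The linear term.* Let $V=(t^2,z)$. By (7), $V\le6\ell\tau$. We have $\mathbb E(t,\xi_\omega)^2=O(V)$ and $R_k\ge e^{-4}N$. Therefore (8) and the definition of $Z$ give
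$$\mathbb E|(t,Z)-D|=O(\sqrt{V/N}),\qquad \mathbb E(t^2,Z)=O(V).$$
On $\mathcal E$ we have $\hat w_\omega/\bar w_\omega\le e^2$, so by (11)
$$\sum_\omega\frac{(\hat w_\omega-\bar w_\omega)^2}{\bar w_\omega}\le2e^2d(\hat w,\bar w)\le2e^2Y .$$
Hence $|(t,\hat y-Z)|\le\{2e^2(t^2,Z)Y\}^{1/2}$ on $\mathcal E$.

Combine these estimates with (12), (14), and the Cauchy–Schwarz inequality:
$$\mathbb E\,\mathbf 1_{\mathcal E}\big(F(x,\hat y,\lambda)+D\big)_+=O\Big(\frac{\Lambda^2}N+\sqrt{\frac{V\Lambda^2}{N}}\Big)=O\Big(\frac{\tau}{\sqrt{c_0}}\Big).$$
For large $c_0$, Markov's inequality gives $F(x,\hat y,\lambda)\le\tau/2-D$ with probability at least $1/2$. Lemma 3 completes the proof. ■

We fix such a $c_0$ and return to arbitrary $L$.

**THEOREM 1.** Let $A$ satisfy (1) with known $L$, and let $1\le\kappa=L/\varepsilon\le m$. Apply Algorithm 2 to the normalized problem with
$$\Lambda=\min\{\kappa^{1/3},(m/\kappa)^{1/2}\}.$$
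It stops almost surely, and its output always satisfies (3) and $G(\bar y)\le\varepsilon$. Its expected cost is
$$O\big(m\kappa^{2/3}\ln^3m+m^{1/2}\kappa^{3/2}\ln^5m\big),$$
where the constant depends only on $\min_kr_k$.

**Proof.** Mixing increases $d(u,\cdot)$ by at most $-\ln(1-\tau/2)\le\tau$. Thus (2) and (6) give
$$\lambda_n(Ay_n,y_n-u)\le d(u,x_n)-d(u,x_{n+1})+\lambda_n\varepsilon-\tau .$$
Since $d(u,x_1)\le\ln m\le T\tau$, summation proves (3).

Every cycle in Step 2 either stops earlier or reaches the step supplied by Lemma 2. At that step, Lemma 5 gives $F\le\tau-D$ with conditional probability at least $1/2$. This implies (6). Indeed, if $\lambda=\Lambda$, then $\lambda\varepsilon-2\tau=\tau$. Otherwise $\tau-D\le-2\tau$.

The expected number of cycles for each $n$ is therefore at most two. The expected cost is
$$O\big(T\ell^2(m+NM)\big)=O\big(\ell^3m\kappa/\Lambda+\ell^5\Lambda\kappa^2\big).$$
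Substitute $\Lambda$ and use $\ell=O(\ln m)$. ■

**Remark 3.** The expected number of arithmetic operations outside the oracle has the same order as the cost. The number of calls is still about $\kappa$, but only about $\kappa/\Lambda$ complete evaluations are needed, both up to logarithms.

## LOWER BOUNDS

In this section $C=S_m$, and in the proofs $L=1$. We first construct a monotone operator whose coordinates can be disclosed one at a time.

**LEMMA 6.** For every integer $\nu\ge2$ there is a monotone map $\Gamma:\mathbb R^\nu\to S_\nu$ that is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant $K=4\ln^2(1+\nu^2)$ and has the following properties:

(a) if $u_j\le u_k$ for all $j>k$, then $\Gamma u$ is supported on $\{1,\dots,k\}$ and is determined by $u_1,\dots,u_k$;

(b) if $u_\nu\ge u_j+3$ for all $j<\nu$, then $\Gamma u=e_\nu$.

**Proof.** Put $\gamma=1/\nu$ and $l=\ln(1+\nu^2)\ge1$. Define $\psi$ on $[0,1]$ by
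$$\psi(0)=0,\qquad\psi'(a)=1-\frac{\ln(1+a/\gamma^2)}{2l}\in[\tfrac12,1].$$
For $p\in S_\nu$ let
$$(\Phi p)_j=\sum_{i\le j}\psi(p_i)-\psi'(p_j)\Big(\gamma+\sum_{i>j}p_i\Big)+\gamma j .$$
For $i<j$, the entries $(j,i)$ and $(i,j)$ of the Jacobian are $\psi'(p_i)$ and $-\psi'(p_i)$. Its symmetric part is thus diagonal. With $s_j=p_j+\gamma^2$ and $\sigma_j=\gamma^2+\sum_{i\ge j}s_i$, the diagonal entries are
$$D_j=\psi'(p_j)+\frac{\gamma+\sum_{i>j}p_i}{2ls_j}\ge\frac12+\frac{\sigma_{j+1}}{2ls_j}\ge\frac{\sigma_j}{2ls_j}.$$
Consequently,
$$\sum_j\frac1{D_j}\le2l\ln\frac{\sigma_1}{\sigma_{\nu+1}}=2l\ln(1+\nu+\nu^2)\le K .$$
The Cauchy–Schwarz inequality and integration along a segment give $(\Phi p-\Phi p',p-p')\ge\|p-p'\|^2/K$.

Let $\Gamma u$ be the unique $p\in S_\nu$ with $(\Phi p-u,q-p)\ge0$ for all $q\in S_\nu$. Then
$$(u-u',\Gamma u-\Gamma u')\ge\|\Gamma u-\Gamma u'\|^2/K,$$
so $\Gamma$ is monotone and $K$-Lipschitz.

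For (a), let $p$ solve the same inequality on the face spanned by $e_1,\dots,e_k$. For $j>k$,
$$(\Phi p)_j-(\Phi p)_k=\gamma\big(\psi'(p_k)-1+j-k\big)\ge0 .$$
Hence $(\Phi p-u)_j\ge(\Phi p-u)_k$, and $p=\Gamma u$. For (b), note that $(\Phi e_\nu)_\nu\le2$ and $(\Phi e_\nu)_j\ge-1$ for $j<\nu$. ■

In the next proof, the Hadamard rows are chosen by the resisting-oracle rule of [1, 19]. The other rows neutralize cheap calls.

**THEOREM 2.** Let $n$ be a power of two and $m\ge2n$. For every deterministic method of cost at most $mn/8$, there is an operator satisfying (1) on $S_m$ for which the output $\hat x\in S_m$ has
$$G(\hat x)\ge\frac{L}{4096\,n\ln^2(1+9n^2)} .$$
In particular, for large $\kappa$ and $m\ge\kappa$, deterministic methods need cost at least $cm\kappa/\ln^2\kappa$, where $c>0$ is absolute.

**Proof.** We construct a $3n\times m$ matrix $U$ with entries in $[-1,1]$. With $\nu=3n$ in Lemma 6, put
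$$Ax=\frac\delta K\,U^{\top}\Gamma(Ux/\delta),\qquad\delta=\frac1{32\sqrt n}.$$
This operator satisfies (1).

Let $H$ be a Hadamard matrix of order $n$. A *Hadamard row* is a row of the $n\times m$ matrix $(H,-H,0)$, taken with either sign. A *mask* is a row equal to $1$ on at most $m/8$ indices and to $-1$ elsewhere.

There are $n$ phases, and phase $k$ fixes the rows $3k-2$, $3k-1$, and $3k$. Let $J$ be the union of the index sets already requested in the current phase. Consider a new call $(I,x)$.

If $|J\cup I|\le m/8$, add $I$ to $J$ and set row $3k-2$ equal to $1$ on $I$. Its value at $x$ is then $1$, the largest possible. By (a), the requested components are determined by entries already fixed.

Otherwise the phase ends, and we make the following choices:

- row $3k-2$ is completed by $-1$ outside $J$;
- row $3k-1$ is a mask with the largest value at $x$;
- row $3k$ has the largest value at $x$ among the Hadamard rows not yet used with either sign.

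One of the last two rows is at least as large at $x$ as every row following it, however the construction continues. By (a), the answer is again determined by entries already fixed.

Each completed phase costs more than $m/8$, so the method stops with fewer than $n$ phases completed. End all remaining phases by the same three choices with $x=\hat x$. All answers agree with the final operator, and $(U\hat x)_{3n}\ge0$.

We now construct a test point. Prescribe the value $-\delta$ for row $3n$ and $-4\delta$ for the other Hadamard rows. This is a system $Hw=v$ with $\|v\|_2\le4\delta\sqrt n=1/8$. Its solution satisfies $\|w\|\le\sqrt n\,\|w\|_2=\|v\|_2\le1/8$. Put
$$y=(w_+,w_-,0)+\frac{1-\|w\|}{m}(1,\dots,1)\in S_m .$$
The Hadamard rows take the prescribed values at $y$. Every mask takes a value at most $\frac18-\frac78\cdot\frac34<-4\delta$. By (b), $\Gamma(Uy/\delta)=e_{3n}$. Thus
$$G(\hat x)\ge(Ay,\hat x-y)\ge\delta^2/K .$$
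For the last assertion, take $n$ of order $\kappa/\ln^2\kappa$ with a sufficiently small constant. ■

For randomized methods we hide a chain among the coordinates, as in [10]. Chains with flat gates are also used in Euclidean lower bounds [20].

**THEOREM 3.** Let $n\ge1$ be an integer and $m-1\ge200n^4$. For every randomized method of cost at most $n(m-1)/50$, there is an operator satisfying (1) on $S_m$ for which the output $\hat x\in S_m$ has $G(\hat x)\ge L/(72n^2)$ with probability at least $4/5$. In particular, for large $\kappa$ and $m\ge\kappa^2$, success with probability $1/2$ requires cost at least $cm\sqrt\kappa$, where $c>0$ is absolute.

**Proof.** Put $m'=m-1$, $h=1/(2n)$, and $\gamma=h/(6n)$. For distinct $j_1,\dots,j_{2n}\le m'$ define
$$(Ax)_m=0,\qquad(Ax)_{j_1}=x_{j_1}-h,\qquad(Ax)_{j_k}=x_{j_k}-(x_{j_{k-1}}-\gamma)_+\quad(k\ge2),$$
and $(Ax)_i=x_i$ for the other indices. On the first $m'$ coordinates, $A$ is the identity minus a Euclidean nonexpansive map, so it is monotone. The Lipschitz condition in (1) is immediate.

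Let $y_{j_k}=h-(k-1)\gamma-(k-n)_+\gamma\ge h/2$, and place the remaining mass at the index $m$. Then $(Ay)_{j_k}=-\gamma$ for $k>n$, and the other components vanish. If $\hat x_{j_k}\le\gamma$ for all $k>n$, then
$$G(\hat x)\ge\gamma n\Big(\frac h2-\gamma\Big)\ge\frac1{72n^2}. \tag{15}$$

Draw the $j_k$ independently and uniformly. Split every call into requests $(x,i)$ for single components, and let $Q=nm'/50$ bound their number.

Consider a simulated oracle with a counter $q$, initially zero. If $i=j_{q+1}$, it increases $q$. It then answers by the formulas above if $i\in\{j_1,\dots,j_q,m\}$, and answers $x_i$ otherwise. It also increases $q$ after $\lfloor m'/2\rfloor$ consecutive requests without an increase. At each increase it discloses $j_q$, and it stops if $q=n$.

Given the history, $j_{q+1}$ is uniform on at least $m'/2$ indices, and the later indices are independent and uniform. A point of $S_m$ has at most $1/\gamma=12n^2$ components exceeding $\gamma$. We bound four exceptional events.

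1. The expected final value of $q$ is at most $2Q/m'+3Q/m'\le n/10$. Thus $q$ reaches $n$ with probability at most $1/10$.
2. Two of the $j_k$ coincide with probability at most $2n^2/m'$.
3. For distinct $j_k$, an answer can be wrong only if $i=j_k$ and $x_{j_{k-1}}>\gamma$ for some $k\ge q+2$. Over all requests this has probability at most $Q\cdot2n\cdot\frac1{m'}\cdot\frac{24n^2}{m'}\le n^4/m'$.
4. The probability that $q<n$ at the end and $\hat x_{j_k}>\gamma$ for some $k>n$ is at most $12n^3/m'$.

The sum of these probabilities is less than $1/5$. Outside these events the simulation is a true run and (15) holds. Averaging over the $j_k$ gives one operator with the stated property. ■

## CONCLUSIONS

For monotone Lipschitz variational inequalities on the simplex with $m\ge\kappa^{5/3}$, running Popov's scheme on sampled faces reduces the number of computed components from $m\kappa$ to $m\kappa^{2/3}$, up to logarithms. No deterministic method with the same oracle achieves a polynomial saving in $\kappa$. The randomness affects only the running time, because the test (6) certifies every output.

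We have not determined the exact randomized complexity. For $m\ge\kappa^2$, the exponent of $\kappa$ lies between $1/2$ and $2/3$. Our estimates concern the averaged point and use monotonicity in an essential way, so the pseudomonotone operators of [5] are not covered. Estimates uniform in the number of simplexes would also be useful for transport applications.
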